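# Optimal Uniform-in-Time SDEs for Stochastic Extragradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic differential equations (SDEs) are used to predict where minimax optimizers settle, but their accuracy has been certified only on bounded time intervals. For Stochastic Extragradient (SEG) with stepsize $\eta$ and extra stepsize $\rho$, Monzio Compagnoni et al. (2024) proved a weak error $\mathcal O(\eta)$ on a fixed horizon, provided that $\rho=\mathcal O(\sqrt\eta)$. We give an SDE whose weak error is $\mathcal O(\eta^2\min\{1+t,1/\rho\}^2)$ at every time $t$. The bound holds for smooth monotone problems with an error bound, including nondegenerate bilinear games, and for all $\rho$ between a multiple of $\eta$ and a constant. It needs neither strong monotonicity nor nondegenerate noise, and it does not depend on the dimension. We then prove that no autonomous Itô diffusion with dimension-free Lipschitz coefficients has a better worst-case rate.

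## 1 INTRODUCTION

Many learning tasks are zero-sum games
$$\min_x\max_y\ f(x,y),\qquad f=\frac1N\sum_{i=1}^N f_i .$$
With $z=(x,y)\in\mathbb R^d$ and $F_i=(\nabla_xf_i,-\nabla_yf_i)$, one looks for a zero of $F=\frac1N\sum_iF_i$. We allow arbitrary vector fields $F_i$, so that unconstrained variational inequalities are covered too. SEG iterates
$$z_{k+1}=z_k-\eta\,G_{\gamma_k}(z_k),\qquad G_\gamma(z):=F_{\gamma^1}\big(z-\rho F_{\gamma^2}(z)\big).\tag{1}$$
The pairs $\gamma_k=(\gamma^1_k,\gamma^2_k)$ are i.i.d. Their entries are uniform on $\{1,\dots,N\}$ and are either independent or equal. A mini-batch can be treated as one index. The choice $\rho=0$ is Stochastic Gradient Descent-Ascent.

Monzio Compagnoni et al. (2024, Theorem 3.4) showed that, for $\rho=\mathcal O(\sqrt\eta)$, an SDE with drift $-F+\rho\,\mathbb E[\nabla F_{\gamma^1}F_{\gamma^2}]$ approximates (1) to weak order one on $[0,T]$. On a bilinear game, however, SEG needs time of order $1/\rho$ to approach the solution, and this time diverges in their regime. Their theorem therefore does not reach the convergence phase or the asymptotic noise level. We determine how accurately an SDE can describe both.

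**Contributions.**

- **All times.** For monotone problems with an error bound, we prove a weak error $\mathcal O(\eta^2/\rho^2)$ uniformly in time and dimension.
  1. For $\rho\asymp\sqrt\eta$, this is order one on $[0,\infty)$. The earlier SDE has order at most $1/2$ there.
  2. For fixed small $\rho$, this is order two on $[0,\infty)$.
- **Long horizons.** Under monotonicity alone, the error is $\mathcal O(\eta^2(1+t)^2)$ up to time $1/(\eta+|\rho|)$.
- **Optimality.** We prove a matching lower bound, at every horizon, against all Lipschitz diffusion models.

## 2 RELATED WORKS

**SDE Approximations.** Li et al. (2017, 2019) derived first- and second-order SDEs for SGD on bounded intervals, and Cerrai et al. (2026) treat Hilbert spaces. The closest result to ours is that of Monzio Compagnoni et al. (2024). The later account in Monzio Compagnoni (2026) also works with fixed horizons. Uniform-in-time estimates for minimization are due to Feng et al. (2020), Li and Wang (2022) and Bréhier et al. (2024). In particular, Li and Wang obtain order two under strong convexity. In our setting $F$ may be a pure rotation. The only contraction then comes from the extra step, and it vanishes with $\rho$.

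**Long-Time Behavior of SEG.** Hsieh et al. (2020) introduced the regime $\eta\ll\rho$ and proved mean-square rates under an error bound. Mishchenko et al. (2020) studied equal samples with monotone $F_i$. Vlatakis-Gkaragkounis et al. (2024) analyzed the invariant law under weak quasi-strong monotonicity, which excludes bilinear games. Zhuang et al. (2026) proved central limit theorems for bilinear games with vanishing stepsizes. These works do not bound the distance between SEG and an SDE.

**Borrowed Tools.** We sum local errors along the backward equation as in Talay and Tubaro (1990). Our drift correction is a derivative-free form of that of Li et al. (2017), and we use one Brownian motion per sample as in Gess et al. (2023). Lemma B.1 adapts the descent computation of Hsieh et al. (2020). Lemma B.2 combines the inequality of Glaeser (1963) with the classical identity behind Korn's inequality. Weighting a local contraction by a Lyapunov function is familiar from Hairer et al. (2011). The doubling of variables in Appendix C is in the spirit of Krauss (1985).

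## 3 RESULTS & INSIGHTS: THE SDE

Throughout, $0<\eta\le1$ and $|\rho|\le1$. Derivatives are measured in operator norm.

**Assumption 3.1 (Smoothness).** Each $F_i$ is $C^3$, with $|F_i(0)|\le L$ and $\|\nabla^jF_i\|\le L$ everywhere for $j=1,2,3$.

**Assumption 3.2 (Monotonicity).** $F$ has a zero, which we place at the origin, and $\langle F(z)-F(z'),z-z'\rangle\ge0$ for all $z,z'$. If $\gamma^1=\gamma^2$, each $F_i$ is monotone as well.

**Assumption 3.3 (Error Bound).** $|F(z)|\ge\lambda|z|$ for some $\lambda>0$ and all $z$.

For a game, monotonicity means that $f$ is convex-concave. We measure test functions $g\in C^3$ by
$$\|g\|_\nu:=\max_{1\le j\le3}\ \sup_z\ (1+|z|)^{-\nu}\|\nabla^jg(z)\|.$$

### 3.1 SEG SDE

Let $G:=\mathbb E\,G_\gamma$. Let $\sigma(z)$ be the matrix with one column $\sqrt{\mathbb P(\gamma)}\,(G-G_\gamma)(z)$ for each possible pair $\gamma$, so that $\sigma\sigma^\top$ is the covariance of $G_\gamma$. Our model is
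$$dZ_t=-b(Z_t)\,dt+\sqrt\eta\,\sigma(Z_t)\,dW_t,\qquad b(z):=G\big(z+\tfrac\eta2G(z)\big),\qquad Z_0=z_0.\tag{2}$$

**Theorem 3.4 (SEG SDE).** *Let $\nu\ge0$. For all $g$, $z_0$ and $k\ge0$, with $t=k\eta$,*
$$|\mathbb Eg(z_k)-\mathbb Eg(Z_t)|\le C\,\|g\|_\nu\,(1+|z_0|)^q\ \eta^2\,\Psi(t),$$
*where:*

1. *$\Psi(t)=e^{Ct}$ under Assumption 3.1;*
2. *$\Psi(t)=(1+t)^2e^{C(\eta+|\rho|)t}$ under Assumptions 3.1–3.2;*
3. *$\Psi(t)=\min\{1+t,\,1/\rho\}^2$ under Assumptions 3.1–3.3, if $K\eta\le\rho\le\rho_0$.*

*The positive constants $C,q,K,\rho_0$ depend only on $L$, $\nu$ and, in part 3, $\lambda$.*

The proof is in Appendix B. Part 1 follows the standard theory and is included for comparison. Parts 2 and 3 rest on the fact that the curvature of a monotone field is controlled by the square root of its dissipation. This lets the third derivative of the flow grow only linearly in time.

### 3.2 Comparisons

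The earlier SDE cannot satisfy part 3.

**Proposition 3.5.** *Take $f=xy$ with additive noise, $|z_0|=1$, $0<\rho\le1/2$ and $\eta$ small. Let $Z'$ solve the SEG SDE of Monzio Compagnoni et al. (2024). Then*
$$\sup_k|\mathbb Ez_k-\mathbb EZ'_{k\eta}|\ge\frac{\eta}{4e^2\rho}.$$

*Proof.* Writing $z=x+iy$, we have $\mathbb EZ'_t=e^{(i-\rho)t}z_0$ and $\mathbb Ez_k=(1-\eta\rho+i\eta)^kz_0$. Moreover,
$$\log|1-\eta\rho+i\eta|=-\eta\rho+\tfrac12\eta^2(1-\rho^2)+\mathcal O(\eta^3)\ge-\eta\rho+\tfrac14\eta^2.$$
The moduli of the two means thus differ by at least $e^{-k\eta\rho}k\eta^2/4$. Take $k=\lceil1/(\eta\rho)\rceil$. ∎

We make three observations.

1. The earlier drift is the first-order expansion of $-G$ in $\rho$. Keeping $G$ intact removes the restriction $\rho=\mathcal O(\sqrt\eta)$.
2. On $f=xy$ with additive noise, the limit of $\mathbb E|z_k|^2$ is of order $\eta/\rho$. The error in part 3 is the square of this scale, and the guarantee extends to nonlinear games.
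3. Under Assumptions 3.1–3.3 and $\rho\le\rho_0$, model (2) becomes exact over the whole run as $\eta/\rho\to0$. This is the aggressive exploration regime of Hsieh et al. (2020).

## 4 OPTIMALITY AMONG DIFFUSION MODELS

**Definition 4.1 (Diffusion Model).** A *model* is an SDE $dX_t=\mathsf b(X_t)dt+\mathsf s(X_t)dW_t$ on $\mathbb R^d$, started at $z_0$. Its coefficients may depend in any way on the problem, $\eta$ and $\rho$, but not on $z_0$.

- It is *$\Lambda$-regular* if $\mathsf b$ and $\mathsf s$ are $\Lambda$-Lipschitz and have norm at most $\Lambda$ at the origin. We use the Frobenius norm for $\mathsf s$.
- It is *symmetric* if its transition law commutes with every permutation of coordinates that only reorders $F_1,\dots,F_N$.

Its error $\mathrm{Err}(T)$ is the supremum of $|\mathbb Eg(z_k)-\mathbb Eg(X_{k\eta})|$ over $k\eta\le T$, $|z_0|\le3$, and all $g$ whose derivatives of orders $0$ to $3$ are bounded by $1$.

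Model (2) is symmetric, and it is $\Lambda$-regular with $\Lambda$ depending only on $L$.

**Theorem 4.2 (Lower Bound).** *There are absolute constants $L,c,\rho_1>0$ with the following property. Fix $0<\eta\le\rho\le\rho_1$, $T\in[1,\infty]$, $\Lambda>0$ and either sampling rule.*

1. *There is a problem with additive noise, satisfying Assumptions 3.1–3.3 with this $L$ and $\lambda=1/2$, on which every $\Lambda$-regular model has*
$$\mathrm{Err}(T)\ge c\,\eta^2\min\{T,1/\rho\}^2.$$
2. *If $\rho\ge\eta^{2/3}$, there is a convex-concave zero-sum game with additive noise, satisfying the same assumptions, on which every $\Lambda$-regular symmetric model obeys this bound.*

The proof is in Appendix C. SEG perturbs a few randomly chosen coordinates, and a nonlinear term records how many it has perturbed. A logarithmic Sobolev inequality prevents a regular diffusion from reproducing such sparse patterns.

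**Conclusion.** For $K\eta\le\rho\le\min\{\rho_0,\rho_1\}$, the best dimension-free weak error of a regular model is $\Theta(\eta^2\min\{T,1/\rho\}^2)$.

## 5 CONCLUSIONS

A single SDE follows SEG through its convergence phase and for all later times, without strong monotonicity. Its dependence on $\eta$, $\rho$ and the horizon is optimal.

**Outlook.** Stepsize schedulers and non-isolated solutions are natural next cases.

**Limitations.** The lower bound uses a dimension that grows with the parameters, so better rates with dimension-dependent constants are not excluded. For $\rho<\eta^{2/3}$, our hard instance is a monotone field but not a zero-sum game. Parts 2 and 3 of Theorem 3.4 require bounded derivatives.

# APPENDIX

## A STOCHASTIC CALCULUS

We use Itô's formula, the Burkholder–Davis–Gundy (BDG) inequality, whose constants do not depend on the dimension, and three further results.

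**Theorem A.1** (Krylov, 1980, Section 2.8). *Suppose the coefficients of an SDE are Lipschitz and $C^3$, with derivatives of polynomial growth. Then the solution is three times continuously differentiable in its initial point in every $L^p$, and its derivatives solve the formally differentiated equations. If $\|g\|_\nu<\infty$, then $\mathbb Eg(Z_t)$ is $C^3$ in the initial point and can be differentiated under the expectation.*

**Theorem A.2** (Nualart, 2006, Theorem 2.2.1). *If $\mathsf b,\mathsf s$ are Lipschitz and $C^1$, the coordinates of $X_t$ lie in the Malliavin space $\mathbb D^{1,2}$. For $t\ge s$, the derivative $D_sX_t$ solves the linearized SDE started from $\mathsf s(X_s)$ at time $s$.*

**Theorem A.3** (Gross, 1975). *For $Y\in\mathbb D^{1,2}$, we have $\mathbb E[Y^2\log(Y^2/\mathbb EY^2)]\le2\,\mathbb E\int|D_sY|^2ds$.*

## B FORMAL DERIVATION - UPPER BOUND

Let $P$ be the transition operator of (1) and $Q_t$ the semigroup of (2). Constants have the dependence allowed in Theorem 3.4, and subscripts indicate any further dependence. By the chain rule, $G_\gamma$, $b$ and $\sigma$ have linear growth and bounded derivatives of orders $1$ to $3$, where values of $\sigma$ carry the Frobenius norm. Put
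$$\mu(z):=\min_{|e|=1}\langle e,\nabla b(z)e\rangle,\qquad V(z):=1+|z-\bar z|^2.$$
The center $\bar z$ is specified below and always satisfies $|\bar z|\le C$.

### B.1 Geometry of the Drift

**Lemma B.1.** *Let Assumptions 3.1–3.2 hold, and let $H$ be either $G$ or $b$.*

1. *With $\bar z=0$, we have $\mu\ge-C(\eta+|\rho|)$ and $\langle H(z),z\rangle\ge-C(\eta+|\rho|)V(z)$.*
2. *Let Assumption 3.3 hold too, let $\rho>0$, and put $r_0=\lambda/(2L)$. There is a center with $|\bar z|\le C\rho$ such that*
$$\mu(z)\ge\tfrac14\lambda^2\rho-C(\rho^2+\eta)\qquad\text{if }|z-\bar z|\le r_0,\tag{3}$$
$$\langle H(z),z-\bar z\rangle\ge\tfrac12\lambda^2\rho\,|z-\bar z|^2-C(\rho^2+\eta)V(z)\qquad\text{for all }z.\tag{4}$$

*Proof.* Write $J_i=\nabla F_i$, $J=\nabla F$ and $z^+=z-\rho F_{\gamma^2}(z)$. For a unit vector $e$, put $e^+=e-\rho J_{\gamma^2}(z)e$. Then
$$\langle e,\nabla G_\gamma(z)e\rangle=\langle e^+,J_{\gamma^1}(z^+)e^+\rangle+\rho\,\langle J_{\gamma^2}(z)e,J_{\gamma^1}(z^+)e^+\rangle.\tag{5}$$
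The first term has nonnegative mean by Assumption 3.2. For independent samples, this is seen by averaging over $\gamma^1$ first. The second term is $\mathcal O(|\rho|)$. Also, $\nabla b(z)=\nabla G(\hat z)+\mathcal O(\eta)$, where $\hat z=z+\frac\eta2G(z)$. Hence $\langle e,\nabla H\,e\rangle\ge-C(\eta+|\rho|)$. Since $|H(0)|\le C|\rho|$, integrating along the segment from $0$ to $z$ proves part 1.

For part 2, note that under both sampling rules any vectors $u_1,\dots,u_N$ satisfy
$$\mathbb E\langle u_{\gamma^1},u_{\gamma^2}\rangle\ge|\mathbb Eu_{\gamma^1}|^2.\tag{6}$$
Since $J_{\gamma^1}(z^+)e^+=J_{\gamma^1}(z)e+\mathcal O(\rho(1+|z|))$, equations (5) and (6) give
$$\langle e,\nabla G(z)e\rangle\ge\rho|J(z)e|^2-C\rho^2(1+|z|).\tag{7}$$
The error bound implies $|J(0)e|\ge\lambda$. Define $\bar z=-J(0)^{-1}G(0)$. Then $|\bar z|\le C\rho$. Because $\nabla G(0)=J(0)+\mathcal O(\rho)$, Taylor's formula gives $|G(\bar z)|\le C\rho^2$. If $|z-\bar z|\le r_0$, then
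$$|J(\hat z)e|\ge\lambda-L|\hat z|\ge\lambda/2-C(\rho+\eta),$$
and (7) at $\hat z$ yields (3).

To prove (4), put $\delta_i=F_i(z)-F_i(\bar z)$ and $\delta^+=F_{\gamma^1}(z^+)-F_{\gamma^1}(\bar z^+)$. We have $z-\bar z=z^+-\bar z^++\rho\delta_{\gamma^2}$ and $\delta^+=\delta_{\gamma^1}+\mathcal O(\rho V^{1/2})$. Monotonicity gives $\mathbb E\langle\delta^+,z^+-\bar z^+\rangle\ge0$. By (6),
$$\langle G(z)-G(\bar z),z-\bar z\rangle\ge\rho|F(z)-F(\bar z)|^2-C\rho^2V.$$
Now use $|F(z)-F(\bar z)|\ge\lambda|z-\bar z|-C\rho$, together with $|G(\bar z)|\le C\rho^2$ and $|b-G|\le C\eta V^{1/2}$. ∎

**Lemma B.2.** *Suppose $\mu\ge-\kappa$ everywhere, and put $S_z(v)=\langle v,\nabla b(z)v\rangle+\kappa|v|^2\ge0$. For unit vectors $e_1,e_2,e_3$,*
$$|\langle e_1,\nabla^2b(z)[e_2,e_3]\rangle|\le C\sum_{j=1}^3\sqrt{S_z(e_j)}.$$

*Proof.* If $\varphi\ge0$ and $|\varphi''|\le M$ on $\mathbb R$, then $\varphi(0)+s\varphi'(0)+Ms^2/2\ge0$ for all $s$. Hence $\varphi'(0)^2\le2M\varphi(0)$. Applied to $\varphi(s)=S_{z+se}(v)$ with $|e|=1$, this gives $|\partial_eS_z(v)|\le C|v|\sqrt{S_z(v)}$.

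Let $S_z(u,v)=\frac14(S_z(u+v)-S_z(u-v))$. Since $\sqrt{S_z}$ is a seminorm, unit vectors $u,v$ satisfy
$$|\partial_eS_z(u,v)|\le C\big(\sqrt{S_z(u)}+\sqrt{S_z(v)}\big).$$
The claim follows because the symmetry of second derivatives gives
$$\langle e_1,\nabla^2b[e_2,e_3]\rangle=\partial_{e_3}S_z(e_1,e_2)+\partial_{e_2}S_z(e_1,e_3)-\partial_{e_1}S_z(e_2,e_3).\qquad∎$$

### B.2 Derivatives of the Semigroup

**Lemma B.3.** *Suppose $\mu\ge-\kappa$ everywhere, with $\kappa\ge0$. Let $\varepsilon,\theta\in(0,1]$, and let $p\ge3\nu$ be a positive integer. Define $\beta(z)=\varepsilon\kappa-(2-\varepsilon)\mu(z)$, so that $\beta\le2\kappa$, and*
$$\Gamma=\sup_z\left[\max\{\beta(z),3\beta(z)\}-\frac{2p\,\langle b(z),z-\bar z\rangle}{V(z)}\right]+\frac{C\theta}\varepsilon+C_p\eta.$$
*For suitable constants $C$ and $C_p$,*
$$\|Q_tg\|_p\le C_p\,\theta^{-1}\big(e^{\Gamma t/2}+e^{\Gamma t/6}\big)\|g\|_\nu.$$

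*Proof.* Fix a unit vector $e$, and let $v_j=\partial_e^jZ_t$ be the derivatives in the initial point $z$. They start from $(e,0,0)$. By Theorem A.1 their drifts are
$$-\nabla b\,v_1,\qquad-\nabla b\,v_2-\nabla^2b[v_1,v_1],\qquad-\nabla b\,v_3-3\nabla^2b[v_1,v_2]-\nabla^3b[v_1,v_1,v_1].$$
Their diffusion coefficients have Frobenius norms at most $C\sqrt\eta$ times, respectively,
$$|v_1|,\qquad|v_2|+|v_1|^2,\qquad|v_3|+|v_1||v_2|+|v_1|^3.\tag{8}$$
Put
$$y_1=|v_1|^3,\qquad y_2=\sqrt\theta\,|v_1||v_2|,\qquad y_3=\theta|v_3|,\qquad\mathcal E=y_1^2+y_2^2+y_3^2.$$
Thus $\mathcal E$ is a polynomial in $(v_1,v_2,v_3)$ and $\mathcal E_0=1$. Let $S_j=S_{Z_t}(v_j/|v_j|)$, using any unit vector when $v_j=0$. By Lemma B.2, the first-order terms in the Itô drift of $\mathcal E$ are at most
$$\begin{aligned}&-6(S_1-\kappa)y_1^2-2(S_1+S_2-2\kappa)y_2^2-2(S_3-\kappa)y_3^2\\&\quad+C\sqrt\theta\,\sqrt{S_1+S_2}\;y_2(y_1+y_3)+C\sqrt\theta\,\sqrt{S_3}\;y_2y_3+C\theta\,y_1y_3.\end{aligned}$$
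By Young's inequality, the second line is at most
$$\varepsilon(S_1+S_2)y_2^2+\varepsilon S_3y_3^2+C\theta\mathcal E/\varepsilon.$$
Since $S_j\ge\kappa+\mu\ge0$, we have $2\kappa-(2-\varepsilon)S_j\le\beta$. The first-order terms are therefore at most
$$\beta\,(3y_1^2+2y_2^2+y_3^2)+C\theta\mathcal E/\varepsilon\le\big(\max\{\beta,3\beta\}+C\theta/\varepsilon\big)\mathcal E.$$
By (8) and $\theta\le1$, the second-order Itô terms are at most $C\eta\mathcal E$, and the diffusion coefficient of $\mathcal E$ has norm at most $C\sqrt\eta\,\mathcal E$.

The process $V(Z_t)^p$ has drift at most $(-2p\langle b,Z_t-\bar z\rangle/V+C_p\eta)V^p$. Its diffusion coefficient has norm at most $C_p\sqrt\eta\,V^p$. By the product rule, $e^{-\Gamma t}V(Z_t)^p\mathcal E_t$ is a nonnegative local supermartingale. Hence
$$\mathbb E[V(Z_t)^p\mathcal E_t]\le e^{\Gamma t}V(z)^p.\tag{9}$$

Put $u=Q_tg$. Then $\partial_eu=\mathbb E\,\nabla g[v_1]$ and
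$$\partial_e^3u=\mathbb E\big(\nabla^3g[v_1,v_1,v_1]+3\nabla^2g[v_1,v_2]+\nabla g[v_3]\big).$$
Hölder's inequality, (9) and $p\ge3\nu$ give
$$|\partial_eu|\le C\|g\|_\nu\,e^{\Gamma t/6}V^{p/6},\qquad|\partial_e^3u|\le C\|g\|_\nu\,\theta^{-1}e^{\Gamma t/2}V^{p/2}.$$
For the second derivative, apply $|\varphi''(0)|\le|\varphi'(0)|+|\varphi'(1)|+\frac12\sup_{[0,1]}|\varphi'''|$ to $\varphi(s)=u(z+se)$. Polarization turns these directional bounds into operator norm bounds. ∎

### B.3 One-Step Error

**Lemma B.4.** *Under Assumption 3.1, $|Pu(z)-Q_\eta u(z)|\le C_p\,\eta^3\,\|u\|_p\,(1+|z|)^{p+3}$.*

*Proof.* Put $R=1+|z|$, $\bar\Delta=-\eta G_\gamma(z)$ and $\Delta_s=Z_s-z$. The BDG and Gronwall inequalities give $\|\Delta_s\|_{L^j}\le C_j\eta R$ for $s\le\eta$. The same bound holds for $\bar\Delta$. Expand $u$ to second order at $z$. For both increments, the expected remainder is at most $C_p\eta^3\|u\|_pR^{p+3}$. It remains to compare two moments.

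First, $\mathbb E\Delta_s=-sb(z)+\mathcal O(\eta^2R)$ and $\mathbb Eb(Z_s)=b(z)+\nabla b(z)\mathbb E\Delta_s+\mathcal O(\eta^2R^2)$. Integrating in $s$,
$$\mathbb E\Delta_\eta=-\eta b+\tfrac{\eta^2}2\nabla b\,b+\mathcal O(\eta^3R^2)=\mathbb E\bar\Delta+\mathcal O(\eta^3R^2).$$
The last step uses $b=G+\frac\eta2\nabla G\,G+\mathcal O(\eta^2R^2)$ and $\nabla b\,b=\nabla G\,G+\mathcal O(\eta R^2)$.

Second, $\hat\Delta=-\eta G(z)+\sqrt\eta\,\sigma(z)W_\eta$ has the same second-moment matrix as $\bar\Delta$. Itô's isometry gives $\|\Delta_\eta-\hat\Delta\|_{L^2}\le C\eta^2R$. By Cauchy–Schwarz, every bilinear form $B$ therefore satisfies
$$|\mathbb EB[\Delta_\eta,\Delta_\eta]-\mathbb EB[\bar\Delta,\bar\Delta]|\le C\|B\|\eta^3R^2.\qquad∎$$

### B.4 Proof of Theorem 3.4

We have $P^k-Q_{k\eta}=\sum_{j<k}P^{k-1-j}(P-Q_\eta)Q_{j\eta}$. With $l=\lceil(p+3)/2\rceil$, Lemma B.4 gives
$$|\mathbb Eg(z_k)-\mathbb Eg(Z_{k\eta})|\le C_p\,\eta^3\,\max_{j\le k}\mathbb EV(z_j)^l\ \sum_{j<k}\|Q_{j\eta}g\|_p.\tag{10}$$
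Taylor's formula also gives
$$PV^l\le\big(1-2l\eta\,\langle G,z-\bar z\rangle/V+C_l\eta^2\big)V^l.\tag{11}$$

*Part 1.* Take $\bar z=0$, $\kappa=\sup\|\nabla b\|$, $\varepsilon=\theta=1$ and $p=\lceil3\nu\rceil+1$. Then $\Gamma\le C$, and (11) gives $\mathbb EV(z_j)^l\le e^{Ct}V(z_0)^l$ for $j\le k$. Insert this bound and Lemma B.3 in (10).

*Part 2.* Keep $\bar z,\varepsilon,p$, and take $\kappa=C(\eta+|\rho|)$ and $\theta=1/(1+t)$. Lemma B.1 gives $\Gamma\le C(\eta+|\rho|+\theta)$. For $j\le k$, Lemma B.3 and (11) yield
$$\|Q_{j\eta}g\|_p\le C(1+t)e^{C(\eta+|\rho|)t}\|g\|_\nu,\qquad\mathbb EV(z_j)^l\le e^{C(\eta+|\rho|)t}V(z_0)^l.$$
The sum in (10) has $t/\eta$ terms, which proves the claim.

*Part 3.* Let $K\ge1$. For $t\le1/\rho$ the claim follows from part 2, so it suffices to prove the bound with $\Psi=\rho^{-2}$.

By Lemma B.1 we can take $\kappa=C_1\rho$. Let $\bar z$ be the center from part 2 of that lemma. Note that $\rho^2+\eta\le(\rho_0+1/K)\rho$. If $\rho_0+1/K$ is small, (3) gives $\mu\ge\lambda^2\rho/8$ on the ball $|z-\bar z|\le r_0$. With $\varepsilon=\min\{1,\lambda^2/(16C_1)\}$, we get $\beta\le-\lambda^2\rho/16$ on this ball. Outside it, $\max\{\beta,3\beta\}\le6C_1\rho$. Fix an integer $p\ge3\nu$ such that
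$$p\,\lambda^2\frac{r_0^2}{1+r_0^2}\ge6C_1+\frac{\lambda^2}{16}.$$
Applying (4) in both regions gives
$$\Gamma\le-\lambda^2\rho/16+C\theta/\varepsilon+C_p(\rho^2+\eta).$$
Choose $\theta=c\rho$ with $c$ small, and then decrease $\rho_0$ and $1/K$, so that $\Gamma\le-\lambda^2\rho/32$. By Lemma B.3,
$$\sum_{j\ge0}\|Q_{j\eta}g\|_p\le\frac{C\|g\|_\nu}{\eta\rho^2}.$$
Finally, decrease $\rho_0$ and $1/K$ once more. Then (4), (11) and Young's inequality give $PV^l\le(1-c'\eta\rho)V^l+C\eta\rho$ for some $c'\in(0,1)$. Hence $\sup_j\mathbb EV(z_j)^l\le V(z_0)^l+C$, and (10) completes the proof. ∎

**Remark.** Part 1 also holds, with problem-dependent constants, if $\nabla^2F_i$ and $\nabla^3F_i$ only have polynomial growth, as in Monzio Compagnoni et al. (2024). The equations for $v_1,v_2,v_3$ still have bounded linear parts, so Gronwall's inequality bounds their moments successively by $Ce^{Ct}$ times a power of $1+|z|$. Lemma B.4 holds with a larger power of $R$, and the telescoping argument is unchanged.

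## C FORMAL DERIVATION - LOWER BOUND

In this section, $C$ and $\mathcal O(\cdot)$ involve absolute constants only. The problems have $N=n$ samples. The symbol $o(1)$ refers to $n\to\infty$ with $\eta,\rho,T,\Lambda$ fixed, and is uniform over models.

### C.1 Regular Diffusions Have No Random Spikes

**Lemma C.1.** *Let $Y_1,\dots,Y_d$ be the coordinates of $X_t$ in an orthonormal basis, for a $\Lambda$-regular model with $|X_0|\le1$. Then*
$$\sum_i\mathbb EY_i^2+\sum_i\mathbb E\Big[Y_i^2\log_+\frac{Y_i^2}{\mathbb EY_i^2}\Big]\le C_{\Lambda,t},$$
*where terms with $\mathbb EY_i^2=0$ are omitted.*

*Proof.* Itô's formula and Gronwall's inequality bound $\sup_{s\le t}\mathbb E|X_s|^2$. For $C^1$ coefficients, the same tools and Theorem A.2 give
$$\mathbb E\|D_sX_t\|_F^2\le e^{(2\Lambda+\Lambda^2)t}\,\mathbb E\|\mathsf s(X_s)\|_F^2\le C_{\Lambda,t}.$$
Sum Theorem A.3 over $i$. Since $y\log(y/a)\ge-a/e$ for $y\ge0$ and $a>0$, replacing $\log$ by $\log_+$ costs at most $\sum_i\mathbb EY_i^2/e$.

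For Lipschitz coefficients, mollify. The Lipschitz constants are preserved, the solutions converge in $L^2$, and Fatou's lemma gives the claim. ∎

### C.2 The Hard Instances

View $\mathbb C\times\mathbb C\times(\mathbb C^2)^n$ as a real Euclidean space with points $s=(a,w,h)$, where $h=(h_1,\dots,h_n)$. The state is $z=(s,\tilde s)$, where $\tilde s=(\tilde a,\tilde w,\tilde h)$ lies in a second copy of this space.

Let the skew map $\Omega$ multiply $a$, $w$ and the first entry of each $h_j$ by $i$, and the second entry by $2i$. Put $A=\Omega+K_0\rho I$, with $K_0$ chosen below. Let $e_j$ have $h_j=\mathbf e:=(1,1)$ and all other entries zero, and put $\zeta_j=e_j-\frac1n\sum_le_l$. Both instances have the form
$$F_j(z)=(As-\zeta_j,\ A^\top\tilde s)+\mathcal N(z),\qquad j=1,\dots,n.$$
Fix a smooth compactly supported $\omega:\mathbb R\to[0,1]$ equal to $1$ on $[-100,100]$. Given $\chi:\mathbb C^2\to\mathbb R$, write $\Xi(h)=\sum_j\chi(h_j)$.

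**Monotone instance.** Fix a smooth $\chi_0$ supported in $[1,2]$ with $\chi_0(\sqrt2)=1$. Put
$$\chi(u)=\eta^3\chi_0(|u|/\eta),\qquad\phi(h)=\omega(|h|^2)\,\Xi(h).$$
The only nonzero component of $\mathcal N$ is $\mathcal N_a=\omega(|w|^2)\,w\,\phi(h)$. We have
$$|\chi(u)|\le C\eta|u|^2,\qquad|\nabla\chi(u)|\le C\eta|u|,\qquad\|\nabla^2\chi\|\le C\eta,\qquad\|\nabla^3\chi\|\le C.$$
Summing over blocks shows that $\phi$ and its first two derivatives are $\mathcal O(\eta)$, and that its third derivative is $\mathcal O(1)$.

**Game instance** (for $\rho\ge\eta^{2/3}$). Put
$$\chi(u)=\mathrm{Re}(u_1^2\bar u_2),\qquad\phi_0=\Xi\,\omega(\Xi)\,\omega\Big(\sum_j|h_j|^4\Big),\qquad\phi(h)=\rho^{3/2}\phi_0(h/\sqrt\rho).$$
Where $\sum_j|h_j|^4\le C$, the derivatives of orders $1$ to $4$ of $\Xi$ and of $\sum_j|h_j|^4$ are bounded independently of $n$. So $\phi_0$ and its first four derivatives are $\mathcal O(1)$. Define
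$$\psi=\omega(|\tilde a|^2/\rho)\,\omega(|w|^2)\,\langle\tilde a,w\rangle\,\phi(h),\qquad f_j=\langle\tilde s,As-\zeta_j\rangle+\psi.$$
The product rule gives $\|\nabla^k\psi\|\le C\rho^{2-k/2}$ for $k\le4$. The players control $x=(s+\tilde s)/\sqrt2$ and $y=(s-\tilde s)/\sqrt2$. In the coordinates $(s,\tilde s)$, the field $(\nabla_xf_j,-\nabla_yf_j)$ equals $(\nabla_{\tilde s}f_j,\nabla_sf_j)$. It has the stated form, with $\mathcal N=(\nabla_{\tilde s}\psi,\nabla_s\psi)$.

**Common properties.** In both instances $\mathcal N(0)=0$, $\|\nabla\mathcal N\|\le K_0\rho$ and $\|\nabla^2\mathcal N\|,\|\nabla^3\mathcal N\|\le K_0$ for an absolute constant $K_0$, which we use in $A$. Each $F_j$ is then monotone, so each $f_j$ is convex-concave. Also $|F(z)|\ge(1-K_0\rho)|z|$. Assumptions 3.1–3.3 thus hold as claimed when $\rho_1$ is small. We record two more properties.

- $\mathcal N$ has no component along $w$, $h$ or $\tilde a$. Its $a$-component is $B(\tilde a)\,\omega(|w|^2)\,w\,\phi(h)$, where the real $2\times2$ matrix $B$ is $\mathcal O(1)$ and equals the identity for $|\tilde a|^2<100\rho$.
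- $\chi$ is invariant under $e^{t\Omega}$, and it satisfies $\chi(\eta\mathbf e)=\eta^3$, $|\chi(u)|\le C|u|^3$ and $|\nabla\chi(u)|\le C|u|^2$.

### C.3 Dynamics of SEG

Fix a small absolute constant $\tau\le1/4$, and then a small $\rho_1\le\tau$. Put $m=\lfloor\min\{T/2,\tau/\rho\}/\eta\rfloor$, so that
$$2m\eta\le T,\qquad m\eta^2\le m\eta\rho\le\tau,\qquad m\eta\ge\tfrac\tau2\min\{T,1/\rho\}.\tag{12}$$
Let $z^\circ$ have $w=1$ and all other entries zero. Let $\mathcal J$ be a set of $o(n)$ indices, with $\mathcal J=\emptyset$ for the game. Call $z$ *flat* if $|z|\le3$ and $|h_j|\le\delta_n:=(\log n)^{-1/4}$ for all $j\notin\mathcal J$. Put
$$r(z)=|\tilde a|^2+\sum_{j\in\mathcal J}|h_j|^2.$$

**Lemma C.2.** *There are functions $g,\tilde g$, whose derivatives of orders $0$ to $3$ are bounded by $C$, such that:*

1. *$|P^mg-\tilde g|\le Cr+o(1)$, uniformly over flat points;*
2. *$P^{2m}g(z^\circ)-P^m\tilde g(z^\circ)\ge\frac12\eta^4m^2-o(1)$.*

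*Moreover, SEG started at $z^\circ$ satisfies $|z_m|\le2$ and $r(z_m)=o(1)$ with probability $1-o(1)$.*

*Proof.* Put $U=I-\rho A$ and $M=I-\eta AU$. These maps are diagonal. We write $A_1,U_1,M_1$ for the scalars by which $A,U,M$ act on $a$ and $w$. Since $\eta\le\rho$, we have $M=e^{-\eta\Omega}(I+\mathcal O(\eta\rho))$. Hence
$$M^k=e^{-k\eta\Omega}(I+\mathcal O(\tau))\qquad(k\le2m).\tag{13}$$
Mark extrapolated points with a superscript $+$. The update (1) reads
$$\begin{aligned}&w_k=M_1^kw_0,\qquad w_k^+=U_1w_k,\qquad\tilde a_k=\bar M_1^k\tilde a_0,\qquad\tilde a_k^+=\bar U_1\tilde a_k,\\&h_k^+=Uh_k+\rho\zeta_{\gamma_k^2},\qquad h_{k+1}=Mh_k+\eta\zeta_{\gamma^1_k}-\eta\rho A\zeta_{\gamma^2_k},\\&a_{k+1}=M_1a_k-\eta\big[\mathcal N_a(z_k^+)-\rho A_1\mathcal N_a(z_k)\big].\end{aligned}\tag{14}$$

*Spikes.* Start at a flat point. With probability $1-o(1)$, the indices drawn in the first $2m$ steps avoid $\mathcal J$ and are distinct, apart from any equality imposed by the sampling rule. We work on this event.

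Each step writes a fixed set $\mathcal U$ of vectors, which we call spikes, into fresh blocks. For equal samples $\mathcal U=\{\eta U\mathbf e\}$, and for independent samples $\mathcal U=\{\eta\mathbf e,-\eta\rho A\mathbf e\}$. The extrapolated point carries one more spike, $\rho\mathbf e$. The centering terms of the $\zeta_j$ have total norm $o(1)$.

Blocks outside $\mathcal J$ without a spike contribute $o(1)$ to $\Xi$, because $|\chi(u)|\le C|u|^3$. A block with a spike differs from the evolved spike by $o(1)$. Blocks in $\mathcal J$ occur only in the monotone instance, and contribute $\mathcal O(\eta\,r(z_0))+o(1)$.

By (12) and (13), $|w|$ and $|h|$ stay below $5$ at all iterates and extrapolated points. For the game, $m\eta^3\le\eta^2/\rho\le\rho^2$. So for large $n$ these points also satisfy
$$|\Xi|\le C(m\eta^3+\rho^3)\le C\rho^2,\qquad\sum_j|h_j|^4\le C(m\eta^4+\rho^4)\le C\rho^3.\tag{15}$$
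Thus the cutoffs in $w$ and $h$ equal $1$ in both instances. We obtain
$$U_1\phi(h_k^+)-\rho A_1\phi(h_k)=\alpha_k+\mathcal O(\eta\,r(z_0))+o(1),$$
where the deterministic numbers $\alpha_k$ are
$$\alpha_k=U_1\chi(\rho\mathbf e)+\sum_{l<k}\sum_{u\in\mathcal U}\big[U_1\chi(UM^lu)-\rho A_1\chi(M^lu)\big].$$
By (13) and the properties of $\chi$,
$$\alpha_0=\mathcal O(\rho^3),\qquad\alpha_{k+1}-\alpha_k=\eta^3(1+\mathcal O(\tau))\qquad(k<2m).\tag{16}$$
In particular, $\eta\sum_{l<2m}|\alpha_l|\le C\tau$.

*The coordinate $a$.* Define linear maps of norm $\mathcal O(1)$ by
$$\ell_k(z)=M_1^ka-\eta M_1^{k-1}w\sum_{l<k}\alpha_l.$$
We claim that
$$a_k=\ell_k(z_0)+\mathcal O(r(z_0))+o(1)\qquad(k\le2m).\tag{17}$$
In the monotone instance, and in the game when $|\tilde a_0|^2\le\rho$, the matrix $B$ is the identity along the run. Then (17) follows from (14) and $m\eta^2\le1$. In the game with $|\tilde a_0|^2>\rho$, equations (15) and (16) show that both $a_k$ and $\ell_k(z_0)$ lie within $C\eta m\rho^2\le C\rho\le Cr(z_0)$ of $M_1^ka_0$. This proves (17).

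*The gap.* Now start at $z^\circ$. Then $\tilde s$ remains zero, $|a_m|\le C\tau+o(1)$, $|h_m|^2\le C\tau+o(1)$ and $r(z_m)=o(1)$. With (13), this gives the last assertion of the lemma. By (17),
$$a_{2m}-\ell_m(z_m)=\Delta+o(1),\qquad\Delta:=-\eta M_1^{2m-1}\sum_{l<m}(\alpha_{l+m}-\alpha_l).$$
Equations (13) and (16) give $|\Delta|\ge\frac12\eta^4m^2$ when $\tau$ is small.

Let $\upsilon=\bar\Delta/|\Delta|$. By (17), for large $n$ an absolute constant $C_2\ge1$ bounds $|a_k|$ for all flat starts and $k\le2m$. The functions
$$g(z)=\mathrm{Re}(\upsilon a)\,\omega(|a|^2/C_2^2),\qquad\tilde g(z)=\mathrm{Re}(\upsilon\,\ell_m(z))\,\omega(|z|^2)$$
satisfy both claims, since they are bounded and the discarded event has probability $o(1)$. ∎

### C.4 Proof of Theorem 4.2

Use the monotone instance for part 1 and the game for part 2. Fix a model from the stated class, and put $\epsilon=\mathrm{Err}(T)$. Let $Q$ be its transition operator over time $m\eta$, and let $X$ be its state at that time when started from $z^\circ$. Define
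$$\mathcal J=\{j:\ \mathbb E|h_j(X)|^2>n^{-1/2}\}.$$
Lemma C.1 gives $|\mathcal J|\le C_{\Lambda,m\eta}\sqrt n$. Permuting the blocks of $h$ and $\tilde h$ simultaneously reorders the $F_j$ and fixes $z^\circ$. For a symmetric model the numbers $\mathbb E|h_j(X)|^2$ are therefore all equal, so $\mathcal J=\emptyset$ for large $n$. Thus Lemma C.2 applies in both parts.

If $|h_j|>\delta_n$, one of its four real coordinates exceeds $\delta_n/2$ in modulus. Lemma C.1 and Markov's inequality give
$$\mathbb P\Big(\max_{j\notin\mathcal J}|h_j(X)|>\delta_n\Big)\le\frac{4C_{\Lambda,m\eta}}{\delta_n^2\log(\delta_n^2\sqrt n/4)}=o(1).\tag{18}$$
Next, apply the definition of $\epsilon$ to two test functions. The first is a smooth radial function with values in $[0,1]$, equal to $0$ for $|z|\le2$ and to $1$ for $|z|\ge3$. The second is $r(z)\,\omega(|z|^2)$. The last assertion of Lemma C.2 yields
$$\mathbb P(|X|>3)+\mathbb E\big[r(X)\mathbf 1_{|X|\le3}\big]\le C\epsilon+o(1).\tag{19}$$

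Write $\approx$ for equality up to $C\epsilon+o(1)$. Then
$$P^{2m}g(z^\circ)\approx\mathbb E\,Qg(X)\approx\mathbb E\,P^mg(X)\approx\mathbb E\,\tilde g(X)\approx P^m\tilde g(z^\circ).$$
The first step uses the Markov property and the definition of $\epsilon$ at time $2m\eta$. The second uses that definition on $\{|X|\le3\}$ and (19) on the complement. The third uses part 1 of Lemma C.2 with (18) and (19). The fourth uses the definition of $\epsilon$ again.

Part 2 of Lemma C.2 now gives $\frac12\eta^4m^2\le C\epsilon+o(1)$. Choose $n$ so large that the last term is at most $\frac14\eta^4m^2$ for every model in the class. By (12), $\epsilon\ge c\,\eta^2\min\{T,1/\rho\}^2$. ∎
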